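\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kryl}{\mathcal{K}}
\newcommand{\rat}{\mathcal{Q}}
\newcommand{\loc}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title[Infrequent compression of the Lanczos basis]{Infrequent compression of the Lanczos basis for functions of positive definite matrices}
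\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Lanczos method with rational Krylov compression approximates $f(A)\vec b$ in a single pass, and it compresses its basis each time a buffer of $m$ vectors is full. We ask how often compression is actually necessary. Let $A$ be Hermitian positive definite with condition number $\kappa$, let $m$ be even, and assume exact arithmetic. We show that if the buffer holds running sums of Lanczos vectors, then $O((\eps^{-1/m}+m)\log 2\kappa)$ compressions suffice, however many iterations are performed. For every Stieltjes function, the running sums change the Lanczos approximation by a relative error of at most $\eps$. A similar bound, with an absolute error, holds for bounded analytic functions on the right half-plane. The work added to the Lanczos process is $2m$ vector operations per iteration, whatever the number of inner poles, plus a total that is bounded independently of the number of iterations. For fixed even $m$, small $\eps$ and $\kappa\ge\eps^{-3/m}$, the order $\eps^{-1/m}\log\kappa$ is optimal among deterministic single-pass methods that form linear combinations of Lanczos vectors, already for $A^{-1/2}\vec b$.
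\end{abstract}

\maketitle

\section{Introduction}

Fractional diffusion, Gaussian sampling and exponential integration all require the vector $f(A)\vec b$, where $A\in\C^{n\times n}$ is large, Hermitian and positive definite; we refer to \cite{survey} for a recent overview. When $A$ can only be multiplied by vectors, the usual choice is the Lanczos approximation. For a unit vector $\vec b$ it reads
\begin{equation*}
	\vec f_M:=\mat Q_M f(\mat T_M)\vec e_1,\qquad \mat T_M:=\mat Q_M^HA\mat Q_M,
\end{equation*}
where $\mat Q_M=[\vec q_1\,\dots\,\vec q_M]$ is the Lanczos basis of the Krylov subspace $\kryl_M(A,\vec b)$. The coefficient of each $\vec q_j$ is known only at the end of the run, and keeping all the vectors until then may be impossible.

One group of methods avoids this storage by spending more products with $A$. Two-pass Lanczos \cite{borici} generates the basis twice, while restarted methods \cite{FGS} accept a slower convergence.

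A second group keeps the number of products essentially unchanged and relies on a rational approximation of $f$, say with $k$ poles. It includes the multishift conjugate gradient (CG) method \cite{FM,vdE} and the low-memory method of \cite{CGMM}. The price is paid in operations on vectors of length $n$. Counting a scaling or an addition as one operation, multishift CG needs about $5k$ of them per iteration \cite{GS}, although converged systems can be removed along the way \cite{vdE}.

Casulli and Simunec \cite{CS} introduced a method of this second kind that is organized in cycles. It collects $m$ Lanczos vectors in a buffer, and then merges them with $k$ retained vectors by means of a small rational Krylov subspace. The idea has since been applied to Lyapunov equations \cite{CHK} and to eigenvalue problems \cite{CKS}. A run of $M$ iterations contains about $M/m$ compressions, and the count in \cite[Section~4.3]{CS} gives $2k(k+m)/m$ vector operations per iteration. This is never below $2k$. For the inverse square root in \cite[Section~5.2]{CS} it lies between $104$ and $128$, far more than a product with the five-point matrix used there.

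In this work we ask whether the number of compressions has to grow with $M$. We are not aware of an earlier treatment of this question, and we show that the answer is negative. We fill the buffer with $m$ running sums of the Lanczos vectors, for an even number $m$, and we end a cycle when a test on the Lanczos coefficients is met. Neither the sums nor the test require knowledge of $f$ or of the spectrum of $A$. If $\kappa$ is the condition number of $A$ and $0<\eps\le1$, the number of cycles satisfies
\begin{equation}\label{eq:main}
	s\le\Big(25\,\eps^{-1/m}+\frac m2+4\Big)\log_4(4\kappa)
\end{equation}
for every $M$. For every Stieltjes function, the error caused by the sums is at most $\eps\norm{\vec f_M}_2$. The only other error is that of the inner rational approximation, which is already present in \cite{CS}. The work added to the Lanczos process is at most
\begin{equation}\label{eq:work}
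	2mM+2(k+1)(k+m+1)\,s
\end{equation}
vector operations, so the number of poles no longer multiplies the number of iterations. For $m=2$ the sums are, in effect, already computed by CG. It follows that $O(\eps^{-1/2}\log2\kappa)$ snapshots of an unmodified CG run for $A\vec x=\vec b$ span an approximation of $\vec f_M$ with relative error $\eps$, for all Stieltjes functions at once.

We also prove that \eqref{eq:main} has the right order when $m$ is fixed, $\eps$ is small and $\kappa\ge\eps^{-3/m}$. Consider any deterministic method that sees each Lanczos vector once and can update only $m$ linear combinations between two compressions. To compute $A^{-1/2}\vec b$ with relative error $\eps$, it needs at least $c_m\eps^{-1/m}\log\kappa$ compressions in the worst case, for a constant $c_m>0$. This holds even if a compression may use unlimited storage and work.

Several ingredients come from earlier work. The running sums represent rational Krylov subspaces like those of \cite{BCKS,CS}, attached to both ends of a block and with all poles at the origin; for $m=2$ this is static condensation \cite{guyan}. The Lanczos matrix is often read as a discretized string \cite{DK,ZD}. In that picture our cycles form a graded mesh, and the exponent $1/m$ is the one familiar from adaptive piecewise polynomial approximation \cite{BS}. The polynomial in Proposition~\ref{prop:decay} follows a standard pattern in the analysis of CG \cite{AL}, and our lower bound counts accesses to a slow memory in the spirit of \cite{HK}.

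Section~\ref{sec:background} collects the facts that we need on Lanczos and on compression. The algorithm is presented in Section~\ref{sec:algorithm}, and its error and cost are studied in Section~\ref{sec:analysis}. Section~\ref{sec:lower} is devoted to the lower bound, and Section~\ref{sec:conclusions} lists what remains open.

\subsection{Notation}
We work in exact arithmetic and assume $\norm{\vec b}_2=1$. The spectrum of $A$ lies in $[\lambda_-,\lambda_+]\subset(0,\infty)$, and $\kappa:=\lambda_+/\lambda_-$. The eigenvalues of a Hermitian matrix $S$ are $\theta_1(S)\le\theta_2(S)\le\dots$. For an interval $J$ of indices, $\vec v_J$ is the corresponding subvector of $\vec v$ and $S_J$ is the corresponding principal submatrix of $S$. The vector $\vec v_{>l}$ contains the entries of $\vec v$ with index larger than $l$. The first and last unit vectors of any size are $\vec e_1$ and $\vec e_{\rm last}$, and $\Pi_j$ is the space of polynomials of degree at most $j$. Results of \cite{CS} are numbered as in its arXiv version of March 2024.

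\section{Background}\label{sec:background}

\subsection{The Lanczos approximation}
We consider $M$ iterations of the Lanczos recurrence
\begin{equation*}
	\beta_j\vec q_{j+1}=A\vec q_j-\alpha_j\vec q_j-\beta_{j-1}\vec q_{j-1},\qquad \vec q_1=\vec b,\quad\vec q_0=\vec 0,
\end{equation*}
with $\beta_1,\dots,\beta_{M-1}>0$. The matrix $T:=\mat T_M$ is real and tridiagonal, and its spectrum lies in $[\lambda_-,\lambda_+]$. Its leading $l\times l$ block is $\mat T_l$, and $\kryl_l(T,\vec e_1)$ is spanned by the first $l$ unit vectors. We set
\begin{equation*}
	\vec u(z):=(T-zI)^{-1}\vec e_1,\qquad\re z\le0.
\end{equation*}

A Stieltjes function has the form
\begin{equation*}
	f(z)=\int_{[0,\infty)}\frac{d\mu(t)}{z+t},
\end{equation*}
where $\mu$ is a positive measure with $\int(1+t)^{-1}d\mu(t)<\infty$. Examples are $z^{-\alpha}$ for $0<\alpha\le1$ and $\log(1+z)/z$. For these functions $f(T)\vec e_1=\int\vec u(-t)\,d\mu(t)$. We also treat functions that are analytic and bounded for $\re z>0$, such as $e^{-tz}$ with $t>0$. Their supremum norm on this half-plane is denoted by $\norm f_\infty$.

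\subsection{Rational Krylov compression}\label{subsec:compression}
Let $\vec\xi_k$ be a list of $k$ poles outside $[\lambda_-,\lambda_+]$ that is closed under conjugation, and let $q$ be the monic polynomial whose roots are the finite poles. The associated rational Krylov subspace is $\rat(S,\vec v,\vec\xi_k):=\{r(S)\vec v: r\in\Pi_{k-1}/q\}$.

We recall the method of \cite{CS} with polynomial outer iterations, allowing cycles of unequal length. Let $0=l_0<l_1<\dots<l_s=M$ and $I_i:=\{l_{i-1}+1,\dots,l_i\}$, and let $Q_i$ contain the Lanczos vectors with indices in $I_i$. Start from $V_1=Q_1$, $S_1=T_{I_1}$ and $\vec v_1=\vec e_1$. For $i<s$, let $U_i$ be an orthonormal basis of $\rat(S_i,\vec e_{\rm last},\vec\xi_k)$, put $\vec b_i=\beta_{l_i}U_i^H\vec e_{\rm last}$, and define
\begin{equation}\label{eq:recursion}
	V_{i+1}=\begin{bmatrix}V_iU_i&Q_{i+1}\end{bmatrix},\quad
	S_{i+1}=\begin{bmatrix}U_i^HS_iU_i&\vec b_i\vec e_1^H\\ \vec e_1\vec b_i^H&T_{I_{i+1}}\end{bmatrix},\quad
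	\vec v_{i+1}=\begin{bmatrix}U_i^H\vec v_i\\ \vec 0\end{bmatrix}.
\end{equation}
The output is $\sum_{i=1}^sV_i\vec a_i$, where $\vec a_s=f(S_s)\vec v_s$ and
\begin{equation}\label{eq:update}
	\vec a_i=f(S_i)\vec v_i-U_if(U_i^HS_iU_i)U_i^H\vec v_i,\qquad i<s.
\end{equation}
By induction, $V_i=\mat Q_MX_i$ and $S_i=X_i^HTX_i$, where $X_i$ has orthonormal columns and does not depend on $\mat Q_M$. The output is therefore $\mat Q_M\vec c(f)$, with $\vec c(f):=\sum_iX_i\vec a_i$. The following is a variant of \cite[Proposition~4.2]{CS}.

\begin{proposition}\label{prop:CS}
For every choice of the cycles,
\begin{equation*}
	\norm{\vec c(f)-f(T)\vec e_1}_2\le2s\,E_k(f),\qquad E_k(f):=\min_{r\in\Pi_{k-1}/q}\ \max_{[\lambda_-,\lambda_+]}|f-r|.
\end{equation*}
\end{proposition}
\begin{proof}
Let $\widehat S$ be Hermitian with spectrum in $[\lambda_-,\lambda_+]$, leading block $S$ and upper right block $\beta\vec e_{\rm last}\vec e_1^H$. Let $U$ be an orthonormal basis of $\rat(S,\vec e_{\rm last},\vec\xi_k)$ and $\widehat U=\diag(U,I)$. According to \cite[Corollary~2.6]{CS}, every real $r\in\Pi_{k-1}/q$ satisfies
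\begin{equation*}
	r(\widehat S)\begin{bmatrix}\vec v\\ \vec 0\end{bmatrix}
	=\begin{bmatrix}r(S)\vec v-Ur(U^HSU)U^H\vec v\\ \vec 0\end{bmatrix}
	+\widehat U\,r(\widehat U^H\widehat S\widehat U)\begin{bmatrix}U^H\vec v\\ \vec 0\end{bmatrix}.
\end{equation*}
By linearity the same holds for complex $r$. Applying this identity successively at $l_1,\dots,l_{s-1}$ gives $\vec c(r)=r(T)\vec e_1$. Hence the error equals $\vec c(f-r)-(f-r)(T)\vec e_1$. This is a sum of $2s$ terms, each of norm at most $\max_{[\lambda_-,\lambda_+]}|f-r|$.
\end{proof}

\section{Algorithm description}\label{sec:algorithm}

In \cite{CS} a cycle is as long as the buffer, because every Lanczos vector is stored until the next compression. We will store only the projection of a cycle onto a space of dimension at most $m$, which allows much longer cycles. Throughout this section and the next, $m=2d\ge2$ is even and $0<h\le1$ is a parameter that controls the accuracy.

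\subsection{Running sums}
For an interval $J=\{a+1,\dots,a+L\}$ we define the local space
\begin{equation*}
	\loc_J:=\vspan\big\{T_J^{-i}\vec e_1,\ T_J^{-i}\vec e_{\rm last}:\ 1\le i\le d\big\}\subseteq\C^L.
\end{equation*}
Let $P_J$ be the orthogonal projector onto $\loc_J$, and let $Q_J=[\vec q_{a+1}\,\dots\,\vec q_{a+L}]$. Although $\loc_J$ depends on the right end of $J$, the product $Q_JP_J$ can be prepared before that end is known.

To this aim, let $\phi_j(z)$ and $\psi_j(z)$ be the polynomial solutions of
\begin{equation}\label{eq:local-recurrence}
	\beta_{a+j}v_{j+1}=(z-\alpha_{a+j})v_j-\beta_{a+j-1}v_{j-1},\qquad j\ge2,
\end{equation}
with $(\phi_1,\phi_2)=(1,0)$ and $(\psi_1,\psi_2)=(0,1)$. Let $W_J\in\R^{L\times m}$ be the matrix whose $j$-th row contains the coefficients of $z^0,\dots,z^{d-1}$ in $\phi_j$ and in $\psi_j$.

\begin{proposition}\label{prop:sums}
The range of $W_J$ contains $\loc_J$. If $L\le m$, then $\loc_J=\C^L$.
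\end{proposition}
\begin{proof}
The case $L=1$ is trivial. Otherwise, take $\vec c\in\{\vec e_1,\vec e_{\rm last}\}$, and for small $|z|$ consider
\begin{equation*}
	\vec v(z)=(T_J-zI)^{-1}\vec c=\sum_{i\ge0}z^iT_J^{-i-1}\vec c.
\end{equation*}
Rows $2,\dots,L-1$ of $(T_J-zI)\vec v=\vec c$ coincide with \eqref{eq:local-recurrence}, so $v_j(z)=v_1(z)\phi_j(z)+v_2(z)\psi_j(z)$. Comparing the coefficients of $z^0,\dots,z^{d-1}$ proves the first claim. The second one holds because $T_J^d\loc_J=\kryl_d(T_J,\vec e_1)+\kryl_d(T_J,\vec e_{\rm last})$ contains the first $d$ and the last $d$ unit vectors.
\end{proof}

The $j$-th row of $W_J$ is available as soon as $\vec q_{a+j}$ is. We can thus accumulate the $m$ running sums $G:=Q_JW_J$ with $2m$ vector operations per iteration. By Proposition~\ref{prop:sums},
\begin{equation}\label{eq:recover}
	Q_JP_J=G\,W_J^+P_J,
\end{equation}
where $W_J^+$ is the pseudoinverse.

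\subsection{Length of a cycle}
The test that ends a cycle compares two numbers. For $|J|>m$ and $l\ge d+2$, let
\begin{equation*}
	\gamma(J):=\big(\theta_1(T_J)\cdots\theta_d(T_J)\big)^{1/d},\qquad
	\tau(l):=\min_{d+2\le j\le l}\Big(\frac{d+1}{j-1}\Big)^2\theta_j(\mat T_l).
\end{equation*}
As we will prove, $\loc_J$ represents $\vec u(z)_J$ accurately when $|z|\ll\gamma(J)$, whereas $\vec u(z)_{>l}$ is negligible when $|z|\gg\tau(l)$. A cycle may continue as long as these two ranges overlap sufficiently. By Cauchy interlacing, $\tau(l)$ is nonincreasing in $l$.

Set $\tau_1:=\infty$ and $\tau_i:=\tau(l_{i-1})$ for $i\ge2$. We define $l_i$ as the first index $l$ such that
\begin{equation}\label{eq:test}
	l\ge l_{i-1}+m+1\qquad\text{and}\qquad\gamma(\{l_{i-1}+1,\dots,l\})\le h^{-2}\tau_i,
\end{equation}
or as $M$ if no $l\le M$ qualifies. The first cycle has $\min\{m+1,M\}$ iterations, so the later $\tau_i$ are well defined.

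The vector $\vec q_{l_i}$ is still held by the Lanczos process when the cycle ends. The running sums therefore only need to cover $J_i:=I_i\setminus\{l_i\}$. By the minimality of $l_i$,
\begin{equation}\label{eq:admissible}
	|J_i|\le m\qquad\text{or}\qquad\gamma(J_i)>h^{-2}\tau_i.
\end{equation}

\begin{remark}
Suppose that $T$ is the second difference matrix $\operatorname{tridiag}(1,2,1)$. Up to alternating signs, $\loc_J$ then consists of the polynomials of degree less than $m$ in the index. For fixed $m$, the quantities $\gamma(J)$ and $\tau(l)$ are of order $|J|^{-2}$ and $l^{-2}$. After an initial phase, a cycle that starts at iteration $l$ thus has length of order $hl$.
\end{remark}

\subsection{Compression step}
At the end of the $i$-th cycle we carry out \eqref{eq:recursion} and \eqref{eq:update} with $Q_i$ replaced by $[Q_{J_i}P_{J_i}\ \ \vec q_{l_i}]$, leaving all the small matrices unchanged. The procedure is given in Algorithm~\ref{alg}. Since the only change is that $\mat Q_M$ is replaced by $\mat Q_MP$, where
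\begin{equation*}
	P:=\diag(P_{J_1},1,P_{J_2},1,\dots,P_{J_s},1),
\end{equation*}
the output is $\vec y=\mat Q_MP\,\vec c(f)$.

\begin{algorithm}[ht]
\caption{Lanczos with running sums and infrequent compression}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $\vec b$, $f$, $M$, an even $m$, $h\in(0,1]$, poles $\vec\xi_k$
\Ensure $\vec y\approx\vec f_M$
\State $i\gets1$, \ $l_0\gets0$, \ $G\gets0\in\C^{n\times m}$, \ $\vec y\gets\vec 0$, \ $C\gets$ empty matrix
\For{$l=1,\dots,M$}
	\State Perform the $l$-th Lanczos iteration
	\If{$l<M$ and \eqref{eq:test} does not hold}
		\State $G\gets G+\vec q_l\cdot(\text{row }l-l_{i-1}\text{ of }W_{J_i})$
	\Else
		\State $l_i\gets l$; compute $S_i$, $\vec v_i$, $\vec a_i$ and, if $l<M$, $U_i$
		\State Represent $V_i$ in factored form as $[C\ \ G\ \ \vec q_l]\diag(I,W_{J_i}^+P_{J_i},1)$
		\State $\vec y\gets\vec y+V_i\vec a_i$
		\State If $l<M$, set $C\gets V_iU_i$, \ $G\gets0$, \ $i\gets i+1$
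	\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis and comparison with existing algorithms}\label{sec:analysis}

We first bound the error caused by $P$ and the number of cycles. We then turn to the cost of Algorithm~\ref{alg} and to its relation with other methods.

\subsection{Theoretical results}
The next two propositions justify the roles of $\gamma$ and $\tau$.

\begin{proposition}\label{prop:local}
If $|J|>m$ and $\re z\le0$, then
\begin{equation*}
	\norm{(I-P_J)\vec u(z)_J}_2\le\Big(\frac{|z|}{\gamma(J)}\Big)^d\norm{\vec u(z)_J}_2.
\end{equation*}
\end{proposition}
\begin{proof}
Write $\vec v=\vec u(z)_J$ and $\theta_j=\theta_j(T_J)$. Since $T$ is tridiagonal, $(T_J-zI)\vec v$ is a combination of $\vec e_1$ and $\vec e_{\rm last}$. This settles the case $z=0$. For $z\ne0$, let
\begin{equation*}
	R(\lambda)=\prod_{j=1}^d(\lambda^{-1}-\theta_j^{-1}).
\end{equation*}
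We have $|R(z)|\ge|z|^{-d}$, because $\re z^{-1}\le0$. On the spectrum of $T_J$ we have $|R|\le\gamma(J)^{-d}$, because $R$ vanishes at $\theta_1,\dots,\theta_d$ and $|\lambda^{-1}-\theta_j^{-1}|\le\theta_j^{-1}$ for $\lambda\ge\theta_d$.

The function $(1-R(\lambda)/R(z))/(\lambda-z)$ is a combination of $\lambda^{-1},\dots,\lambda^{-d}$. Hence $\vec v-R(T_J)\vec v/R(z)\in\loc_J$, and the distance from $\vec v$ to $\loc_J$ is at most $\norm{R(T_J)\vec v}_2/|R(z)|$.
\end{proof}

\begin{proposition}\label{prop:decay}
Let $d+2\le l<M$, let $z\ne0$ with $\re z\le0$, and put $\vec u=\vec u(z)$ and $\eta=|z|/\tau(l)$. Then
\begin{align}
	\norm{\vec u_{>l}}_2^2&\le\min\{1,\eta^{-m-2}\}\,\norm{\vec u}_2^2,\label{eq:decay1}\\
	|z|\,\norm{\vec u_{>l}}_2^2&\le(d+1)^2\min\{\eta^{-1},\eta^{-m-1}\}\,\vec u^HT\vec u.\label{eq:decay2}
\end{align}
\end{proposition}
\begin{proof}
Let $p=d+1$. Suppose that the minimum in the definition of $\tau(l)$ is attained at $j=\nu+1$, and let $\theta=\theta_{\nu+1}(\mat T_l)$. Then $\nu\ge p$ and $\nu^2/\theta=p^2/\tau(l)$.

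Consider the polynomial $g$ of degree $\nu$ defined by $g(\theta\sin^2\varphi)=\sin^2(\nu\varphi)$. On $[0,\theta]$ it satisfies $0\le g(\lambda)\le\min\{1,\nu^2\lambda/\theta\}$. It factors as
\begin{equation*}
	g(\lambda)=\frac{\nu^2\lambda}{\theta}\prod_{j=1}^{\nu-1}\Big(1-\frac\lambda{\zeta_j}\Big),\qquad
	\zeta_j=\theta\sin^2\frac{\lceil j/2\rceil\pi}{\nu}\le\frac{\theta\pi^2(j+1)^2}{4\nu^2}.
\end{equation*}
For $\zeta>0$ we have $|1-z/\zeta|\ge\max\{1,|z|/\zeta\}$. Bounding all factors by $1$ gives $|g(z)|\ge p^2\eta\ge\eta$. Using the second bound for $j\le p-1$ gives
\begin{equation*}
	|g(z)|\ge\frac{(p^2\eta)^p}{\big((\pi/2)^{p-1}p!\big)^2}\ge\eta^p,
\end{equation*}
since $2^{p-1}p!\le p^p$ by induction on $p$.

Let $S$ be the compression of $T$ to $\kryl_{l+1}(T,\vec u)$, regarded as an operator on that subspace. Since $(T-zI)\vec u=\vec e_1$, the subspace contains the first $l$ unit vectors. By the Courant--Fischer theorem, at least $\nu+1$ eigenvalues of $S$ lie in $(0,\theta]$, so at most $l-\nu$ exceed $\theta$. Define
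\begin{equation*}
	R(\lambda)=g(\lambda)\prod_{\theta_j(S)>\theta}\Big(1-\frac\lambda{\theta_j(S)}\Big)\in\Pi_l.
\end{equation*}
Then $R(T)\vec u=R(S)\vec u$ and $|R(z)|\ge|g(z)|$. On the spectrum of $S$ we have $R(\lambda)^2\le\min\{1,p^2\lambda/\tau(l)\}$.

The polynomial $1-R(\lambda)/R(z)$ is divisible by $\lambda-z$, so $\vec u-R(T)\vec u/R(z)$ lies in $\kryl_l(T,\vec e_1)$. Its entries beyond the $l$-th vanish, and therefore
\begin{equation*}
	\norm{\vec u_{>l}}_2^2\le\frac{\norm{R(S)\vec u}_2^2}{|g(z)|^2}
	\le\frac{\min\big\{\norm{\vec u}_2^2,\ p^2\,\vec u^HT\vec u/\tau(l)\big\}}{\max\{\eta^2,\eta^{2p}\}}.
\end{equation*}
Since $2p=m+2$ and $\norm{\vec u_{>l}}_2\le\norm{\vec u}_2$, both inequalities follow.
\end{proof}

We now combine the two estimates. The resulting bounds involve neither $\kappa$ nor $M$.

\begin{theorem}\label{thm:error}
Let the cycles be determined by \eqref{eq:test}.
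\begin{enumerate}
\item[(i)] If $f$ is a Stieltjes function, then
\begin{equation*}
	\norm{(I-P)f(T)\vec e_1}_2\le(m+2)^{1/2}\,h^m\,\norm{f(T)\vec e_1}_2.
\end{equation*}
\item[(ii)] If $f$ is analytic and bounded for $\re z>0$, then
\begin{equation*}
	\norm{(I-P)f(T)\vec e_1}_2\le(m+2)^{3/2}\,h^m\,\norm f_\infty.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:sums}, only the cycles with $|J_i|>m$ contribute to $I-P$. All sums below run over these cycles, which do not include the first one. Put $\eta_i(z)=|z|/\tau_i$ and $\rho_i(z)=\norm{\vec u(z)_{J_i}}_2$. From \eqref{eq:admissible} and Proposition~\ref{prop:local} we get
\begin{equation}\label{eq:block}
	\norm{(I-P_{J_i})\vec u(z)_{J_i}}_2\le h^m\,\eta_i(z)^d\rho_i(z).
\end{equation}
Fix $z\ne0$. For an increasing, continuous and piecewise smooth function $F$ with $F(0)=0$, we have
\begin{equation}\label{eq:layer}
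	\sum_iF(\eta_i)\rho_i^2=\int_0^\infty F'(\eta)\sum_{i:\,\eta_i\ge\eta}\rho_i^2\,d\eta.
\end{equation}
If $i_0$ is the first index with $\eta_{i_0}\ge\eta$, the inner sum is at most $\norm{\vec u(z)_{>l}}_2^2$ with $l=l_{i_0-1}$. The right-hand sides of \eqref{eq:decay1} and \eqref{eq:decay2} are nonincreasing in $\eta$. Hence both bounds apply to the inner sum, with $\eta$ equal to the integration variable.

(i) Taking $F(\eta)=\eta^\alpha$ with $0<\alpha<m+2$ and using \eqref{eq:decay1}, we obtain
\begin{equation}\label{eq:moment}
	\sum_i\eta_i(z)^\alpha\rho_i(z)^2\le\frac{m+2}{m+2-\alpha}\,\norm{\vec u(z)}_2^2.
\end{equation}
Let $0<t\le t'$, and let a prime denote evaluation at $-t'$ instead of $-t$. For $\lambda>0$ we have $1\le(\lambda+t')/(\lambda+t)\le t'/t$. By the spectral theorem, $\norm{\vec u}_2^2\le(t'/t)\,\vec u^H\vec u'$ and $\norm{\vec u'}_2^2\le\vec u^H\vec u'$. The Cauchy--Schwarz inequality and \eqref{eq:moment} with $\alpha=m-1$ and $\alpha=m+1$ now give
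\begin{align*}
	\sum_i\eta_i^d\rho_i\,(\eta_i')^d\rho_i'
	&=\sqrt{t/t'}\,\sum_i\eta_i^{d-1/2}\rho_i\,(\eta_i')^{d+1/2}\rho_i'\\
	&\le\frac{m+2}{\sqrt3}\sqrt{t/t'}\,\norm{\vec u}_2\norm{\vec u'}_2
	\le(m+2)\,\vec u^H\vec u'.
\end{align*}
The inequality between the first and last terms is symmetric in $t$ and $t'$, and it is trivial if one of them is zero. With \eqref{eq:block}, we conclude that
\begin{align*}
	\norm{(I-P)f(T)\vec e_1}_2^2
	&\le h^{2m}\sum_i\Big(\int\eta_i(-t)^d\rho_i(-t)\,d\mu(t)\Big)^2\\
	&\le(m+2)h^{2m}\iint\vec u(-t)^H\vec u(-t')\,d\mu(t)\,d\mu(t').
\end{align*}
The double integral equals $\norm{f(T)\vec e_1}_2^2$.

(ii) It suffices to treat $f(z+\delta)/(1+\delta z)$ and let $\delta\to0^+$. We may therefore use the absolutely convergent Cauchy integral
\begin{equation*}
	f(T)\vec e_1=\frac1{2\pi}\int_\R f(\mathrm iy)\,\vec u(\mathrm iy)\,dy.
\end{equation*}
Let $\chi(\eta)=\min\{\eta,\eta^{-1}\}^{1/2}$ and $F(\eta)=\eta^m/\chi(\eta)$. Since $\int_\R\chi(|y|/\tau_i)\,dy/|y|=8$, the Cauchy--Schwarz inequality and \eqref{eq:block} yield
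\begin{equation*}
	\norm{(I-P)f(T)\vec e_1}_2^2\le\frac{8h^{2m}\norm f_\infty^2}{4\pi^2}\int_\R|y|\sum_iF(\eta_i(\mathrm iy))\,\rho_i(\mathrm iy)^2\,dy.
\end{equation*}
We have
\begin{equation*}
	\int_0^\infty F'(\eta)\min\{\eta^{-1},\eta^{-m-1}\}\,d\eta=\frac{2m-1}{2m-3}+2m+1\le4(d+1).
\end{equation*}
By \eqref{eq:layer} and \eqref{eq:decay2}, the integrand in $y$ is thus at most $4(d+1)^3\,\vec u(\mathrm iy)^HT\vec u(\mathrm iy)$. Moreover $\int_\R\vec u(\mathrm iy)^HT\vec u(\mathrm iy)\,dy=\pi$, because $\int_\R\lambda(\lambda^2+y^2)^{-1}dy=\pi$ for every $\lambda>0$. The squared error is therefore at most $\pi^{-1}(m+2)^3h^{2m}\norm f_\infty^2$.
\end{proof}

It remains to count the cycles. A cycle ends because its diagonal block has acquired small eigenvalues. These produce small Ritz values, which lower $\tau$ and make the later cycles longer.

\begin{theorem}\label{thm:count}
For every $M$, the number of cycles determined by \eqref{eq:test} satisfies
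\begin{equation*}
	s\le\Big(\frac{17}h+\frac m2+4\Big)\log_4(4\kappa).
\end{equation*}
\end{theorem}
\begin{proof}
Let $p=d+1$. Every cycle with $i<s$ has at least $m+1$ iterations and satisfies $\gamma(I_i)\le h^{-2}\tau_i$. We first show that
\begin{equation}\label{eq:claim}
	2\le i<i'\le s\quad\text{and}\quad\tau_{i'}\ge\tau_i/4\qquad\Longrightarrow\qquad i'-i\le p+16/h.
\end{equation}
Let $l=l_{i'-1}$, and let $D$ be the block diagonal part of $\mat T_l$ with respect to the cycles. If $\Sigma=\diag(I,-I,I,\dots)$ is partitioned in the same way, then $2D-\mat T_l=\Sigma\mat T_l\Sigma$ is positive definite. The definition of $\tau_{i'}=\tau(l)$ then gives
\begin{equation*}
	\theta_j(D)\ge\frac12\theta_j(\mat T_l)\ge\frac{(j-1)^2}{8p^2}\,\tau_i,\qquad p+1\le j\le l.
\end{equation*}
The $p$ smallest eigenvalues of $D$ belong to at most $p$ blocks. After discarding these blocks, $K\ge i'-i-p$ of the cycles $i,\dots,i'-1$ remain, and we may assume $K\ge1$.

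Take the $d$ smallest eigenvalues from each of the $K$ remaining blocks. The geometric mean of these $Kd$ numbers is at most $h^{-2}\tau_i$, because $\tau$ is nonincreasing. On the other hand, the $j$-th smallest of them is at least $\theta_{p+j}(D)\ge j^2\tau_i/(8p^2)$. Since $N!\ge(N/e)^N$, it follows that
\begin{equation*}
	\frac{(Kd/e)^2}{8p^2}\le h^{-2}.
\end{equation*}
Hence $K\le\sqrt8\,e\,p/(dh)\le16/h$, which proves \eqref{eq:claim}.

Now consider a cycle with $1+1/h\le i<s$. We have $l_{i-1}-1\ge(m+1)/h-1\ge p/h$, so the choice $j=l_{i-1}$ in the definition of $\tau$ gives $\tau_i\le h^2\lambda_+$. We also have $\tau_i\ge h^2\gamma(I_i)\ge h^2\lambda_-$. The interval $[h^2\lambda_-,h^2\lambda_+]$ is covered by at most $\log_4(4\kappa)$ intervals of the form $[t/4,t]$. By \eqref{eq:claim}, each of these contains $\tau_i$ for at most $p+1+16/h$ indices $i$. At most $2+1/h$ cycles have been left out, and adding them gives the result.
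\end{proof}

\begin{corollary}\label{cor:main}
Let $0<\eps\le1$ and $h=\eps^{1/m}/\sqrt2$. Then \eqref{eq:main} holds, and for every Stieltjes function
\begin{equation*}
	\norm{\mat Q_MPf(T)\vec e_1-\vec f_M}_2\le\eps\norm{\vec f_M}_2,\qquad
	\norm{\vec y-\vec f_M}_2\le\eps\norm{\vec f_M}_2+2s\,E_k(f),
\end{equation*}
where $\vec y$ is the output of Algorithm~\ref{alg}. With $h=\eps^{1/m}/\sqrt8$, the same holds for bounded analytic functions on the right half-plane, with $\norm f_\infty$ in place of $\norm{\vec f_M}_2$ and $49$ in place of $25$ in \eqref{eq:main}.
\end{corollary}
\begin{proof}
Use Theorems~\ref{thm:error} and~\ref{thm:count} together with $m+2\le2^m$. For $\vec y$, write
\begin{equation*}
	\vec y-\vec f_M=\mat Q_MP\big(\vec c(f)-f(T)\vec e_1\big)-\mat Q_M(I-P)f(T)\vec e_1
\end{equation*}
and apply Proposition~\ref{prop:CS}.
\end{proof}

\subsection{Computational discussion}
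We adopt the cost model of \cite{GS,CS}, in which only operations on vectors of length $n$ are counted. Besides the vectors of the Lanczos process, Algorithm~\ref{alg} stores $C$, $G$ and $\vec y$. These are $k+m+1$ vectors, and they can be overwritten row by row. An iteration inside a cycle costs $2m$ operations. A compression forms $k+1$ linear combinations of at most $k+m+1$ vectors. This proves \eqref{eq:work}.

\begin{corollary}\label{cor:work}
Fix an even $m$, let $0<\eps\le1$, and suppose that $\lambda_-$ and $\lambda_+$ are known. One can choose $h$ and $k=O(\log(2\kappa)\log(2\kappa/\eps))$ poles so that, for every Stieltjes function and every $M$, Algorithm~\ref{alg} returns $\vec y$ with $\norm{\vec y-\vec f_M}_2\le\eps\norm{\vec f_M}_2$ after at most
\begin{equation*}
	2mM+O\big(\eps^{-1/m}\log^5(2\kappa/\eps)\big)
\end{equation*}
vector operations in addition to those of the Lanczos process. The implied constants depend only on $m$.
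\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:main} with $\eps/2$, and let $\bar s$ be the resulting bound on $s$. For $0<\delta<1$ there are $k=\lceil\pi^{-2}\log(4/\delta)\log(16\kappa)\rceil$ real poles such that $E_k(f)\le\delta f(\lambda_-)$ for all Stieltjes functions; see \cite[Section~6.2]{BR} and \cite[Section~5.2]{CS}. Since $f(\lambda_-)\le\kappa f(\lambda_+)\le\kappa\norm{\vec f_M}_2$, it suffices to take $\delta=\eps/(4\bar s\kappa)$. The operation count follows from \eqref{eq:work}.
\end{proof}

The poles serve only to limit the storage. If a slow memory is available, one can write $G$ and $\vec q_{l_i}$ to it after each cycle, and use \eqref{eq:recover} to form $\mat Q_MPf(T)\vec e_1$ at the end. This variant writes $(m+1)s$ vectors instead of $M$. It needs no spectral bounds, and $f$ can be chosen after the run.

There are two drawbacks. The order of $S_i$ grows with the length of a cycle, and the test \eqref{eq:test} involves eigenvalues of $\mat T_l$. The work that is independent of $n$ is therefore larger than in \cite{CS}. Moreover, $W_J$ may be ill-conditioned, so a floating point implementation may need a better basis of $\loc_J$. We have not analyzed rounding errors and we report no numerical experiments.

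\subsection{Comparison with other low-memory Krylov methods}
Suppose that $\kappa$ and $1/\eps$ are fixed positive powers of $M$, with $\eps=M^{-c}$. The number of poles in \cite[Section~5.2]{CS} is then of order $\log^2M$, and the method of \cite{CS} adds a number of vector operations of order $M\log^2M$ to the Lanczos process. The same count applies to multishift CG with these poles, if converged systems are not removed.

For any fixed even $m>c$, Corollary~\ref{cor:work} reduces this to $(2m+o(1))M$, with the same products with $A$ and still $O(\log^2M)$ stored vectors. Two-pass Lanczos also needs $O(M)$ vector operations, and it stores fewer vectors, but it doubles the number of products. Our bounds show an improvement only when $M$ is large compared with $\eps^{-1/m}\log\kappa$.

For $m=2$, no running sums are needed beyond those that CG computes anyway. Let $\vec x_l$, $\vec r_l$ and $\vec p_l$ be the iterate, the residual and the next search direction after $l$ steps of CG for $A\vec x=\vec b$, with $\vec x_0=\vec 0$.

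\begin{corollary}\label{cor:cg}
Let $0<\eps\le1$. During $M$ steps of CG one can select, using only the scalars computed so far, at most $30\,\eps^{-1/2}\log_4(4\kappa)$ indices $l$ with the following property. For every Stieltjes function, the span of the selected vectors $\vec x_l,\vec r_l,\vec p_l$ contains a vector within distance $\eps\norm{\vec f_M}_2$ of $\vec f_M$.
\end{corollary}
\begin{proof}
Take $m=2$ in Corollary~\ref{cor:main} and select the indices $l_i-1$. The CG scalars determine the Lanczos coefficients, so the decision can be made in step $l_i$, before the vectors are overwritten. We show that the selected vectors span a space containing the range of $\mat Q_MP$.

Recall that $\vec x_j=\mat Q_j\mat T_j^{-1}\vec e_1$, that $\vec p_{j-1}$ is a nonzero multiple of $\mat Q_j\mat T_j^{-1}\vec e_{\rm last}$, and that $\vec r_{j-1}$ is a nonzero multiple of $\vec q_j$. Hence
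\begin{equation*}
	\mathcal H_j:=\mat Q_j\loc_{\{1,\dots,j\}}=\vspan\{\vec x_j,\vec p_{j-1}\},
\end{equation*}
and we set $\mathcal H_0=\{\vec 0\}$. By the CG recurrences, the three vectors with index $l_i-1$ span a space that contains $\vec q_{l_i}$, $\mathcal H_{l_i-1}$ and $\mathcal H_{l_i}$.

For $m=2$, the space $\loc_J$ consists of the vectors $\vec v$ for which $T_J\vec v$ vanishes outside its first and last entries. By running the three-term recurrence backwards, any $\vec v\in\loc_{J_i}$ extends to an element of $\loc_{\{1,\dots,l_i-1\}}$. The first $l_{i-1}$ entries of this extension form an element of $\loc_{\{1,\dots,l_{i-1}\}}$. Therefore $Q_{J_i}\vec v\in\mathcal H_{l_i-1}+\mathcal H_{l_{i-1}}$.
\end{proof}

\section{A lower bound on the number of compressions}\label{sec:lower}

We now show that no other way of filling the buffer gives a better order than \eqref{eq:main}. In this section $m\ge1$ need not be even, and all constants may depend on $m$.

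\begin{definition}\label{def:model}
A \emph{single-pass method with buffer size $m$} runs the Lanczos process once, and in iteration $l$ it has access to $\vec q_{l-1},\vec q_l,\vec q_{l+1}$. It keeps $m$ buffer vectors and an archive of arbitrarily many vectors, all initially zero.

In an ordinary iteration, it replaces the buffer vectors by linear combinations of themselves and of the three accessible Lanczos vectors. In a \emph{compression}, it may also read and write the archive, forming arbitrary linear combinations. The output is formed in a final compression.

All coefficients and decisions, including when to stop, are deterministic functions of the Lanczos coefficients computed so far. They may also depend on $f$, $n$, $\eps$ and $\lambda_\pm$.
\end{definition}

The method of \cite{CS} with polynomial outer iterations, Algorithm~\ref{alg} and its slow memory variant are all of this type. So is CG with saved snapshots, for which $m=2$.

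The difficult inputs are one-dimensional Laplacians whose size the method cannot predict. For $N\ge2$, let
\begin{equation*}
	B_N=\begin{bmatrix}1&-1\\-1&2&\ddots\\&\ddots&\ddots&\ddots\\&&\ddots&2&-1\\&&&-1&3\end{bmatrix}\in\R^{N\times N},\qquad\vec w^N:=B_N^{-1/2}\vec e_1.
\end{equation*}
With $\vartheta_i=(i-\frac12)\pi/N$ for $1\le i\le N$, the eigenvalues of $B_N$ are $4\sin^2(\vartheta_i/2)\in[N^{-2},4]$. Its orthonormal eigenvectors have entries $\sqrt{2/N}\cos((j-\frac12)\vartheta_i)$. The vector $B_N^{-1}\vec e_1$ has entries $N+\frac12-j$, so $\norm{\vec w^N}_2^2=N-\frac12$.

\begin{proposition}\label{prop:width}
There are constants $\frac12<x_0<x_1<1$, $c>0$ and $L_0$ with the following property. Let $L\ge L_0$ be an integer, let $J$ be an interval in $\Omega_L:=[x_0L,x_1L]\cap\mathbb Z$ with $|J|>m$, and let $\mathcal Y\subset\C^{|J|}$ be a subspace of dimension at most $m$. Then
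\begin{equation*}
	\sum_{\nu=2}^{m+2}\dist\big(\vec w_J^{\nu L},\mathcal Y\big)^2\ge c\,|J|^{2m+1}L^{-2m}.
\end{equation*}
\end{proposition}
\begin{proof}
Put $w_{N+1}^N=-w_N^N$. For $1\le j\le N$, the eigenvector expansion and the identity $\sum_{i=1}^N\sin((i-\frac12)\alpha)=(1-\cos N\alpha)/(2\sin(\alpha/2))$ give
\begin{equation}\label{eq:differences}
	w_j^N-w_{j+1}^N=\frac2N\sum_{i=1}^N\sin(j\vartheta_i)\cos\frac{\vartheta_i}2
	=\frac1{2N}\Big(\csc\frac{(2j-1)\pi}{4N}+\csc\frac{(2j+1)\pi}{4N}\Big).
\end{equation}
Let $\omega_\nu(x)=\nu^{-1}\int_x^\nu\csc(\pi y/(2\nu))\,dy$, and let $\Delta$ be the forward difference in $j$. As $L\to\infty$,
\begin{equation}\label{eq:limit}
	L^i\Delta^iw_j^{\nu L}-\omega_\nu^{(i)}(j/L)\to0,\qquad0\le i\le m,\quad2\le\nu\le m+2,
\end{equation}
uniformly for $j/L\in[\frac12,1]$. For $i=0$ this follows by summing \eqref{eq:differences}, which gives a Riemann sum up to a term $O(1/L)$. For $i\ge1$ it follows because, by \eqref{eq:differences}, $L\Delta w_j^{\nu L}$ is the mean of $\omega_\nu'$ at the two points $(j\pm\frac12)/L$.

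The smallest positive pole of $\omega_\nu'$ is $2\nu$, so the analytic functions $\omega_2,\dots,\omega_{m+2}$ are linearly independent. Their Wronskian matrix $\mathcal W=[\omega_\nu^{(i)}(x_0)]_{i,\nu}$ is therefore invertible at some $x_0\in(\frac12,1)$. Choose $\delta,c_1>0$ such that every matrix whose entries are within $\delta$ of those of $\mathcal W$ has smallest singular value at least $c_1$. By \eqref{eq:limit}, we can choose $x_1$ and $L_0$ so that
\begin{equation*}
	|L^i\Delta^iw_j^{\nu L}-\omega_\nu^{(i)}(x_0)|\le\delta\qquad\text{for }L\ge L_0,\ j\in\Omega_L.
\end{equation*}

Consider a progression $j,j+t,\dots,j+mt$ in $\Omega_L$, and let $F=[w_{j+it}^{\nu L}]_{i,\nu}$, a square matrix of order $m+1$. Denote by $\Delta_t$ the forward difference with step $t$. The number $(L/t)^i\Delta_t^iw_j^{\nu L}$ is a convex combination of the numbers $L^i\Delta^iw_{j'}^{\nu L}$ with $j'\in\Omega_L$, so these scaled differences form a matrix with entries within $\delta$ of those of $\mathcal W$. This matrix is obtained by multiplying $F$ on the left by a matrix of norm $O((L/t)^m)$. Hence $\sigma_{\min}(F)\ge c_2(t/L)^m$ for a constant $c_2>0$.

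Finally, take $t=\lfloor|J|/(m+1)\rfloor\ge|J|/(2m+2)$. The interval $J$ contains $t$ disjoint progressions of this kind. The matrix with the $m+1$ columns $\vec w_J^{\nu L}$ thus has squared smallest singular value at least $t\,c_2^2(t/L)^{2m}$. The Eckart--Young theorem concludes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $m\ge1$ there are $c_m,\eps_m>0$ such that the following holds for $0<\eps\le\eps_m$, $\kappa\ge\eps^{-3/m}$ and $n\ge\sqrt\kappa$. Suppose that a single-pass method with buffer size $m$ returns $\vec y$ with
\begin{equation*}
	\norm{\vec y-A^{-1/2}\vec b}_2\le\eps\norm{A^{-1/2}\vec b}_2
\end{equation*}
for every unit vector $\vec b$ and every Hermitian $A\in\C^{n\times n}$ with spectrum in $[4/\kappa,4]$. Then on some such input it performs at least $c_m\,\eps^{-1/m}\log\kappa$ compressions.
\end{theorem}
\begin{proof}
Let $N_*=\lfloor\sqrt\kappa/2\rfloor$. For $2\le N\le N_*$, the input $A=\diag(B_N,I)$, $\vec b=\vec e_1$ is admissible, and its Lanczos vectors are $\vec q_j=(-1)^{j-1}\vec e_j$ for $j\le N$. The first $l$ iterations of the method are identical for all $N>l$. We count the compressions for $N=N_*$.

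Fix $L\ge L_0$ with $(m+2)L\le N_*$, and let $K$ be the number of compressions at iterations in $\Omega_L$. Removing these iterations splits $\Omega_L$ into at most $K+1$ intervals. For each such interval $\{a,\dots,b\}$, consider $J=\{a+1,\dots,b-1\}$.

At the end of iteration $b$ the archive vanishes on $J$, because it was last written before iteration $a$. The Lanczos vectors that are accessible after iteration $b$ also vanish on $J$. The restriction of the output to $J$ thus lies in the span of the restrictions of the $m$ buffer vectors at the end of iteration $b$. If the method has stopped before iteration $a$, this restriction is zero. In either case it lies in a subspace of dimension at most $m$ that is the same for all the inputs $N=\nu L$, $2\le\nu\le m+2$.

Summing the squared errors over these inputs and using Proposition~\ref{prop:width}, we obtain
\begin{equation*}
	c\,L^{-2m}\sum_{J:\,|J|>m}|J|^{2m+1}\le\eps^2\sum_{\nu=2}^{m+2}\norm{\vec w^{\nu L}}_2^2\le(m+2)^2\eps^2L.
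\end{equation*}
Let $\delta=x_1-x_0$. The intervals in the sum have total length at least $\delta L-(m+3)(K+1)$. If $K+1\le\delta L/(2m+6)$, this length is at least $\delta L/2$, and by convexity the sum is at least $(\delta L/2)^{2m+1}(K+1)^{-2m}$. In all cases we get
\begin{equation*}
	K+1\ge c_3\min\{L,\eps^{-1/m}\}
\end{equation*}
for a constant $c_3>0$.

Now let $L$ range over the powers of two in $[\eps^{-1/m},N_*/(m+2)]$. If $\eps_m$ is small enough, each of them is at least $L_0$ and gives $K\ge\frac12c_3\eps^{-1/m}$. Since $\eps^{-1/m}\le\kappa^{1/3}$, there are at least $\frac16\log_2\kappa-O(1)$ such powers. This is at least $\frac1{12}\log_2\kappa$ for small $\eps_m$. The sets $\Omega_L\subset(L/2,L)$ are disjoint, so the counts add up.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $m$ be even, and let $\eps$, $\kappa$ and $n$ be as in Theorem~\ref{thm:lower}. Among the single-pass methods with buffer size $m$ that compute $A^{-1/2}\vec b$ with relative error $\eps$ on those inputs, the smallest worst-case number of compressions is
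\begin{equation*}
	\Theta\big(\eps^{-1/m}\log\kappa\big),
\end{equation*}
with constants that depend only on $m$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, run the slow memory variant until $\beta_M=0$. Then $\vec f_M=A^{-1/2}\vec b$, and Corollary~\ref{cor:main} applies.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For positive definite matrices and in exact arithmetic, a Lanczos basis does not have to be compressed at regular intervals. With an even number $m$ of running sums, the number of compressions needed for Stieltjes functions, or for bounded analytic functions on the right half-plane, is bounded independently of the number of iterations. The number of inner poles then disappears from the leading term of the cost. For the inverse square root and fixed even $m$, the order $\eps^{-1/m}\log\kappa$ is optimal in the range of Theorem~\ref{thm:lower}.

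For odd $m\ge3$ we only obtain the exponent $1/(m-1)$ from above and $1/m$ from below. Our lower bound concerns compressions, and it does not show that the operation count \eqref{eq:work} is optimal. Indefinite matrices, rational outer iterations and the behavior of the running sums in finite precision are left open.

\end{document}
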